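# The Regret of Not Knowing the Best Global-Local Prior in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge, horseshoe, three-parameter Beta and generalized double Pareto regression are all posterior means under normal scale mixture priors on the orthogonalized regression coefficients. We ask how much prediction risk is lost by not knowing which scale mixture is best for the true coefficients. The setting is in-sample prediction in the Gaussian linear model with a fixed design of rank $n$ and known variance. The benchmark ranges over all mixing distributions, and the coefficients are unrestricted.

For designs with bounded condition number, the minimax regret, in units of the noise variance, lies between constant multiples of $\log^2 n$ and $\log^2 n\,(\log\log n)^2$. For an arbitrary design, let $K$ be the number of dyadic intervals containing a squared singular value. The regret then lies between constant multiples of $K+\log^2 n$ and $K\log^2 n\,(\log\log n)^2$, and it is $o(n)$ if and only if $K=o(n)$. The upper bounds are attained by aggregating posterior means with Stein's unbiased risk estimate. We do not claim that this estimator can be computed efficiently.

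## 1 Introduction

Many shrinkage priors are available for prediction in the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\qquad X\in\mathbb R^{n\times p},\ p\ge n. \tag{1}$$

They include the horseshoe (Carvalho et al. [2010]), the three-parameter Beta (TPB) family (Armagan et al. [2011]) and the generalized double Pareto (GDP) family (Armagan et al. [2013]). Like the Gaussian prior behind ridge regression, each is a scale mixture of normals. Which one predicts best depends on the unknown coefficients.

Bhadra et al. [2019] compared the horseshoe with ridge through Stein's unbiased risk estimate (SURE), for unit singular values and a few large signals. Deb [2021] extended the comparison to singular values in a narrow band and restricted ranges of the global parameters, and derived SURE for the TPB prior. That thesis leaves open the comparison of optimally tuned methods under a general design. It also sets aside joint tuning of the shape and scale of the prior.

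Behind these comparisons is the question of which prior to use. We show that the choice can be left to the data at a very small cost. Consider an oracle who knows $\beta$ and selects the best of *all* normal scale mixtures. If the condition number of $X$ is bounded, a single estimator matches this oracle within $O(\sigma^2\log^2 n\,(\log\log n)^2)$ for every $\beta$. No estimator improves on the order $\log^2 n$. For general designs, the cost is governed, up to logarithmic factors, by the number of dyadic scales occupied by the singular values.

Section 2 gives the setup and reviews earlier work. Section 3 states the results and constructs the estimator. Section 4 concludes, and the Appendix contains the proofs.

## 2 The problem setup and a review of relevant literature

### 2.1 Shrinkage estimates as posterior means

Let $X=UDW^\top$ have singular values $d_1\ge\dots\ge d_n>0$, and let $\sigma$ be known. Put $\alpha=W^\top\beta$, $\mu_i=d_i\alpha_i/\sigma$ and $x=U^\top y/\sigma$. Then $x_i=\mu_i+z_i$ with independent standard normal $z_i$.

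As in Polson and Scott [2012], the prior is placed on $\alpha$:

$$\alpha_i\mid v_i\sim\mathcal N(0,\sigma^2v_i),\qquad v_i\sim G\quad\text{independently}. \tag{2}$$

Here $G$ is any distribution on $[0,\infty)$. It represents the law of $\tau^2\lambda_i^2$, so it absorbs both the global parameter and the local prior. The posterior mean of $\mu_i$ is

$$\hat\mu_i^G=x_i\{1-\mathbb E_G(\kappa_i\mid x_i)\},\qquad \kappa_i=(1+d_i^2v_i)^{-1}. \tag{3}$$

Point masses $G$ give ridge regression.

### 2.2 Prediction risk and regret

For an independent copy $y^*$ of $y$, the fit $\hat y=\sigma U\hat\mu$ satisfies

$$\mathbb E\|y^*-\hat y\|^2=\sigma^2\{n+R(\hat\mu,\mu)\},\qquad R(\hat\mu,\mu)=\mathbb E\|\hat\mu-\mu\|^2 .$$

For a set $I$ of coordinates, let $R_I^*(\mu)=\inf_G\sum_{i\in I}\mathbb E(\hat\mu^G_i-\mu_i)^2$. We write $R^*$ when $I$ contains all coordinates. The oracle's $G$ may depend on $\mu$, but not on the noise.

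**Definition 1 (Octaves).** The octaves of the design are the nonempty sets $I_k=\{i:2^{k-1}<d_i^2\le 2^k\}$, $k\in\mathbb Z$. Their number is $K$, and $\ell_k=\log(15+|I_k|)$.

Note that $K\le 2+2\log_2(d_1/d_n)$. A stronger oracle, who may use a different prior in each octave, has risk $R^\circ=\sum_kR^*_{I_k}\le R^*$.

**Definition 2 (Minimax regret).**

$$\operatorname{Reg}(D)=\inf_{\hat\mu}\sup_{\mu\in\mathbb R^n}\{R(\hat\mu,\mu)-R^*(\mu)\}.$$

We define $\operatorname{Reg}^\circ(D)$ in the same way with $R^\circ$. Thus $\operatorname{Reg}\le\operatorname{Reg}^\circ$.

### 2.3 Earlier regret bounds

Stephens [2017] fits an unrestricted scale mixture by maximum likelihood. Xie et al. [2012] prove asymptotic optimality of SURE tuning within classes of linear rules.

For unrestricted priors on the means and equal variances, Jiang and Zhang [2009] obtain total regret $O(\log^5n)$ under light tails. Their bounds become polynomial in $n$ under moment conditions. Polyanskiy and Wu [2021] prove a lower bound of order $\log^2n$ for subgaussian priors. They also record that the regret is $n+o(n)$ without tail conditions.

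For independent draws from a compactly supported prior, Chen and Wu [2026] determine the exact order $(\log n/\log\log n)^2$. For subgaussian priors they obtain $O(\log^3n\,(\log\log n)^2)$.

The closest work on SURE is Ghosh et al. [2025]. They obtain polylogarithmic regret for nonparametric SURE minimization with a well-specified, light-tailed prior. Under misspecification they obtain fast oracle inequalities for Gaussian working priors.

Our benchmark is smaller than the class of all priors, but it is nonparametric, nonlinear and includes arbitrarily heavy tails. Our means are deterministic and unbounded, and may depend on the $d_i$ in any way. To our knowledge, no polylogarithmic regret bound was known in this setting, even for $D=I$.

## 3 Main ideas and results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Upper and lower bounds

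**Theorem 1.** *For every design there is an estimator $\hat\mu$, depending only on $x$ and $D$, such that for every $\mu\in\mathbb R^n$,*

$$R(\hat\mu,\mu)\le R^\circ(\mu)+C\sum_k\ell_k^2(\log\ell_k)^2. \tag{4}$$

**Theorem 2.** *For every design,*

$$\operatorname{Reg}(D)\ge c\,(K+\log^2n),\qquad \operatorname{Reg}^\circ(D)\ge c\sum_k\ell_k^2 .$$

*Remark 1.* The oracle risk in (4) has leading constant one. The two theorems determine $\operatorname{Reg}^\circ(D)$ within a factor of order $(\log\log n)^2$ for every design. The proofs are in A.5 and A.6.

**Corollary 1.**

*(a) For $n\ge16$,*

$$c\,(K+\log^2n)\le\operatorname{Reg}(D)\le CK\log^2n\,(\log\log n)^2 .$$

*In particular, $\operatorname{Reg}(D)=(\log n)^{2+o(1)}$ when the condition number is bounded.*

*(b) Along any sequence of designs, $\operatorname{Reg}(D)=o(n)$ if and only if $K=o(n)$.*

Part (a) is immediate. For (b), use $\ell_k^2(\log\ell_k)^2\le C|I_k|^{1/2}$. By the Cauchy–Schwarz inequality, the remainder in (4) is then at most $C\sqrt{Kn}$.

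### 3.2 Comparison with ridge, horseshoe, TPB and GDP regression

**Corollary 2.** *Let $\mathcal E(D)$ be the remainder in (4).*

*(a) For every design and every $\beta$, the prediction risk of $\hat\mu$ exceeds that of the best ridge, horseshoe, TPB or GDP regression by at most $\sigma^2\mathcal E(D)$. Each competitor may have all its hyperparameters chosen with knowledge of $\beta$.*

*(b) If $\alpha$ is drawn from (2) with an arbitrary unknown $G$, the average risk of $\hat\mu$ exceeds the Bayes risk by at most $\mathcal E(D)$.*

Both statements follow from $R^\circ(\mu)\le R(\hat\mu^G,\mu)$.

*Remark 2.* Part (b) needs no moment condition. For equal singular values, Step 3 of A.6 shows that order $\log^2n$ is unavoidable in this Bayesian setting too.

*Remark 3.* Suppose (2) is replaced by the standardized prior $\alpha_i\mid v_i\sim\mathcal N(0,\sigma^2v_i/d_i^2)$, which includes the $g$-prior. The problem is then the one with $D=I$, so the regret is $(\log n)^{2+o(1)}$ for every design.

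### 3.3 Construction of the estimator

Each octave is treated separately. In this subsection and in A.1–A.5, $n$ is the size of one octave. Rescaling $G$, we may assume $d_i^2\in(1/2,1]$. If $n$ is below a large absolute constant, we use $\hat\mu=x$. Otherwise put

$$L=100\log n,\qquad t=\sqrt L .$$

Reparametrize by $u=1/(1+v)$, and for $u\in[0,1]$ set

$$b_i(u)=d_i^2+(1-d_i^2)u,\qquad \kappa_i(u)=\frac{u}{b_i(u)},\qquad g_i(u,x)=b_i(u)^{-1/2}e^{-\kappa_i(u)x^2/2}.$$

For a finite nonzero measure $\nu$ on $[0,1]$, let

$$m_{i,\nu}(x)=\int g_i(u,x)\,\nu(du),\qquad \psi_{i,\nu}=-m_{i,\nu}'/m_{i,\nu}.$$

Then $\hat\mu_i^G=x_i-\psi_{i,\nu}(x_i)$, where $\nu$ is the law of $u$ weighted by $u^{1/2}$. Write $S(\psi)=\psi^2-2\psi'$. By Stein [1981], $1+S(\psi)(x_i)$ is unbiased for the risk of $x_i-\psi(x_i)$.

**Definition 3 (Regular measure).** We call $\nu$ regular if $\nu[0,2u]\le e^{11L}\nu[0,u]$ for all $u>0$.

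With an absolute constant $A$ fixed in Lemma 2, define the corrected rules

$$\varphi_{i,\nu}(x)=\{1-\eta(x\psi_{i,\nu}(x))\}\,\psi_{i,\nu}(x),\qquad \eta(q)=\frac AL\exp\Big\{-\frac{(L-q)_+^2}{16L}\Big\}. \tag{5}$$

Fix a finite set $\mathcal M$ of regular measures whose rules approximate those of every regular measure within $n^{-2}$, uniformly in $i$ and $x$. Its existence is shown in A.1.

Write $\varphi_\nu=(\varphi_{i,\nu}(x_i))_i$ and $T_\nu=\sum_iS(\varphi_{i,\nu})(x_i)$. For a probability vector $\pi$ on $\mathcal M$, let $\varphi_\pi=\sum_\nu\pi_\nu\varphi_\nu$. The estimator is $\hat\mu=x-\varphi_{\hat\pi}$, where $\hat\pi$ is a measurable minimizer of the convex function

$$Q(\pi)=\sum_\nu\pi_\nu T_\nu-\frac12\sum_\nu\pi_\nu\|\varphi_\nu-\varphi_\pi\|^2. \tag{6}$$

### 3.4 Ideas of the proofs

The upper bound rests on three facts.

1. An arbitrary prior can produce very abrupt changes in shrinkage. It can nevertheless be replaced by a regular prior, corrected as in (5), with only a negligible increase in SURE at *every* observation (Lemma 2).
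2. At each dyadic signal size $s$, differences of regular rules satisfy a Bernstein inequality. The constants $B_s$ sum to $O(L\log^2L)$ (Lemma 3).
3. At each signal size, the regular rules have effective dimension $O(L)$ (Lemma 4).

The regret is then of order $L\sum_sB_s$.

Several tools are borrowed. Criterion (6) is $Q$-aggregation (Dai et al. [2012]), which Bellec [2018] analyzes for affine estimators. The symmetrization in A.5 follows Liang et al. [2015]. Weighted Bernstein inequalities were brought to empirical Bayes regret by Chen and Wu [2026]. The lower bound uses the perturbation scheme of Polyanskiy and Wu [2021], with a spectral comparison as in Milman [2018].

## 4 Conclusion

Learning the entire mixing distribution of a global-local prior costs $(\log n)^{2+o(1)}$ in prediction risk when the condition number is bounded, whatever the signal. For general designs, sublinear regret is possible exactly when the spectrum occupies $o(n)$ octaves.

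The factor $(\log\log n)^2$ between our bounds remains open. For ill-conditioned designs, $\operatorname{Reg}(D)$ is determined only up to powers of $\log n$. The set $\mathcal M$ is very large, so an efficient estimator with the same guarantee would be valuable. Unknown variance and prediction at new covariates are not covered.

## A Appendix

The symbol $\lesssim$ hides absolute constants. In A.1–A.5, a quantity is *negligible* if it is $O(n^{-5})=O(e^{-L/20})$. We often drop the indices $i$ and $\nu$.

### A.1 Estimates for regular measures

The function $\kappa(u)$ is increasing, with $u\le\kappa(u)\le\min(2u,1)$. For real $x$, $g(u,x)$ is nonincreasing in $u$ and at most $\sqrt2$.

Let $E_x$ denote expectation under the probability proportional to $g(u,x)\nu(du)$. Put $\xi=x^2\kappa$ and $q=x\psi=E_x\xi$. Differentiation gives

$$\psi=xE_x\kappa,\qquad \psi'=E_x\kappa-x^2\operatorname{Var}_x\kappa,\qquad xq'\le2q, \tag{7}$$

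$$x^2S(\psi)=2E_x\xi^2-q^2-2q=q^2+2q-2xq'. \tag{8}$$

**Lemma 1.** *Let $\nu$ be regular.*

*(a) Let $s\ge t$ and normalize $\nu[0,L/s^2]=1$. Then $m(x)\ge e^{-Lx^2/s^2}$ for real $x$. For $j\ge1$, $A_j=(2^{j-1}L/s^2,\,2^jL/s^2]$ and complex $\zeta$ with $\operatorname{Re}\zeta^2\ge s^2$,*

$$\int_{A_j}|g(u,\zeta)|\,\nu(du)\le\sqrt2\,e^{(11j-2^{j-2})L}.$$

*(b) For all real $x$, $E_xe^{\xi/L}\lesssim1$. Consequently*

$$q\lesssim L,\qquad|\psi|\lesssim\frac{L}{t\vee|x|},\qquad|\psi'|\lesssim\frac{L^2}{(t\vee|x|)^2}.$$

*(c) For $|x|\ge t$, $\psi$ is holomorphic and $O(L/|x|)$ on the disc $|\zeta-x|\le c|x|/L$.*

*Proof.* (a) Use $u\le\kappa\le2u$ and $\nu(A_j)\le e^{11jL}$.

(b) If $|x|\le t$, then $\xi\le L$. Otherwise apply (a) with $s=|x|$. We have $\xi\le2L$ on $[0,L/s^2]$ and $\xi\le2^{j+1}L$ on $A_j$. The $E_x$-probability of $A_j$ is at most $\min\{1,\sqrt2e^{(11j+1-2^{j-2})L}\}$. Summing over $j$ proves the first claim, and (7) gives the others.

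(c) We have $m(\zeta)/m(x)=E_xe^{-\kappa(\zeta^2-x^2)/2}$, and the exponent has modulus at most $2c\xi/L$. For small $c$, part (b) gives $|m(\zeta)/m(x)-1|\le1/2$ and $|m'(\zeta)|/m(x)\lesssim L/|x|$. ∎

Put $\chi(q)=q\eta(q)$. On the range $0\le q\lesssim L$, and for large $n$:

- $\eta\le1/2$ and $0\le\eta'\le\eta/8$;
- $\eta'\lesssim L^{-3/2}$, and $\eta'$ is $O(L^{-2})$-Lipschitz;
- $0\le\chi'\le1/2$, and $\chi'$ is $O(L^{-1})$-Lipschitz.

Also $\varphi=(q-\chi(q))/x$ and $\varphi'=(1-\chi'(q))\psi'-\eta'(q)\psi^2$. Hence $\varphi$ and $\varphi'$ obey the bounds of Lemma 1(b). If $\Delta$ denotes the difference between two regular measures at the same $i$ and $x$, then

$$\tfrac12|\Delta\psi|\le|\Delta\varphi|\le|\Delta\psi|,\qquad|\Delta\varphi'|\lesssim|\Delta\psi'|+\frac{L}{t\vee|x|}|\Delta\psi|. \tag{9}$$

The rules $\varphi$ are uniformly bounded, uniformly Lipschitz and uniformly small at infinity. The Arzelà–Ascoli theorem therefore provides the finite set $\mathcal M$.

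### A.2 Reduction to regular measures

**Lemma 2.** *If $A$ is a sufficiently large absolute constant, then for every $\nu$ with $\nu\{0\}>0$ there is a regular $\tilde\nu$ such that, uniformly in $i$ and $x$,*

$$S(\varphi_{i,\tilde\nu})(x)\le S(\psi_{i,\nu})(x)+O(n^{-5}).$$

*Proof.* **Step 1: reweighting.** We take $\tilde\nu=w\nu$ for a positive nonincreasing step function $w$. Because of the atom, $\nu[0,2u]\le2\nu[0,u]$ for all $u$ up to some dyadic point. Set $w=1$ up to that point.

Now move upward through the dyadic intervals $(u_0,2u_0]$. On each, give $w$ the largest constant value, not exceeding the preceding one, for which

$$\tilde\nu(u_0,2u_0]\le e^{5L}\,\tilde\nu[0,u_0]. \tag{10}$$

Equality holds whenever $w$ jumps at $u_0$. Since $(1+e^{5L})^2\le e^{11L}$, the measure $\tilde\nu$ is regular.

**Step 2: jumps that do not matter at $x$.** Fix $i$ and $x\ne0$; the case $x=0$ follows by continuity. Let $u_0$ be the last jump with $u_0x^2\le2L$, and put $w^\circ=\min\{w,w(u_0+)\}$. If there is no such jump, put $w^\circ=w$. Let $\nu^\circ=w^\circ\nu$.

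The nonnegative measure $\tilde\nu-\nu^\circ$ lives on $[0,u_0]$, where $\xi\le4L$. By equality in (10), its mass is at most $e^{-5L}\nu^\circ(u_0,2u_0]$. Since $g\ge e^{-4L}$ on $(u_0,2u_0]$, it contributes at most a fraction $\sqrt2e^{-L}$ of $m_{\tilde\nu}(x)$.

Use Lemma 1(b), formula (7) and $x^2\kappa^2\le\xi$. They show that $q$ and $S(\psi)$ change negligibly when $\tilde\nu$ is replaced by $\nu^\circ$. They also show that $E_x\xi^2\lesssim L^2$ under $\nu^\circ$.

**Step 3: a monotone quantity.** Consider the path $(w^\circ)^\lambda\nu$, $0\le\lambda\le1$. Let $q_\lambda$ and $\Sigma_\lambda$ be the values of $q$ and $x^2S(\psi)$ along it. Up to a constant, $-\log w^\circ$ is a positive combination of indicators $1\{\xi>a\}$ with $a>2L$.

Take one such indicator, with probability in $(0,1)$. Let $\xi_-$ and $\xi_+$ be the conditional means of $\xi$ on $\{\xi\le a\}$ and $\{\xi>a\}$. The corresponding conditional second moments are at most $\xi_+\xi_-$ and at least $\xi_+^2$. Since $\xi_+\ge\max(q_\lambda,2L)$,

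$$\operatorname{Cov}(1\{\xi>a\},\xi^2)\ge\max(q_\lambda,2L)\operatorname{Cov}(1\{\xi>a\},\xi)\ge0 .$$

Write a dot for $d/d\lambda$. It follows that $\dot q_\lambda\le0$ and, by (8),

$$\dot\Sigma_\lambda\le\{2(2L-q_\lambda)_+-2\}\,\dot q_\lambda .$$

So $\Sigma_\lambda+\Gamma(q_\lambda)$ is nonincreasing, where $\Gamma(q)=2q+(2L-q)_+^2$ is convex.

By Step 2, $\Sigma_1\le C_1^2L^2$ for an absolute constant $C_1\ge2$. If $q_0\ge C_1L+2$, then $\Sigma_0\ge q_0^2-2q_0\ge\Sigma_1$. Otherwise

$$\Sigma_1-\Sigma_0\le\Gamma(q_0)-\Gamma(q_1)\le2(q_0-q_1)\lesssim L .$$

If in addition $q_1\le3L/2$, then $\Gamma(q_1)\ge L^2/4\ge\Gamma(C_1L+2)$ for large $n$. Convexity then gives $\Gamma(q_0)\le\Gamma(q_1)$, so $\Sigma_1\le\Sigma_0$.

Write $\tilde q=x\psi_{\tilde\nu}$. Combining these cases with Step 2,

$$S(\psi_{\tilde\nu})\le S(\psi_\nu)+\frac{C_2L}{x^2}1\{\tilde q\ge L\}+O(n^{-5}), \tag{11}$$

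where $C_2$ does not depend on $A$.

**Step 4: the correction.** The last expression in (8) holds for any rule of the form $q(x)/x$. Using also $x\tilde q'\le2\tilde q$, with $\chi$ and $\eta$ evaluated at $\tilde q$,

$$x^2\{S(\varphi_{\tilde\nu})-S(\psi_{\tilde\nu})\}\le-2\tilde q\chi+\chi^2-2\chi+4\tilde q\chi'\le-\tilde q(\tilde q-2)\eta .$$

For $\tilde q\ge L$, the right side is at most $-AL/2$. This cancels the middle term of (11) when $A=2C_2$. For $2\le\tilde q<L$, it is nonpositive. For $\tilde q<2$, it is at most $2x^2\eta(2)$ because $\tilde q\le x^2$, and $\eta(2)$ is negligible. ∎

Adding a vanishing atom at $0$ changes the risk of any rule arbitrarily little, by $|\psi|\le|x|$ and dominated convergence. Lemma 2, Stein's identity and the choice of $\mathcal M$ therefore give, for every $\mu$, some $\nu_*\in\mathcal M$ with

$$R(x-\varphi_{\nu_*},\mu)\le R^*(\mu)+C. \tag{12}$$

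### A.3 A Bernstein inequality

The *scale* of $\mu_i$ is the smallest $s\in\{t,2t,4t,\dots\}$ with $|\mu_i|\le8s$. If $s>t$, then $|\mu_i|>4s$. Define

$$B_s=\begin{cases}L+(L\log L/s)^2,&s\le L^2,\\ L/\log s,&L^2<s\le n^2.\end{cases}$$

Summing over the scales $s=2^jt\le n^2$ gives

$$\sum_sB_s\lesssim L\log^2L. \tag{13}$$

**Lemma 3.** *Let $\nu$ and $\bar\nu$ be regular and $h=\psi_{i,\nu}-\psi_{i,\bar\nu}$. If $\mu_i$ has scale $s\le n^2$, then*

$$\mathbb E\,h'(x_i)^2\lesssim B_s\,\mathbb E\,h(x_i)^2+n^{-5}.$$

*Proof.* **Case $s\le L^2$.** Normalize both measures as in Lemma 1(a). Put $M=m_\nu m_{\bar\nu}$ and $H(x)=h(x)e^{-(x-\mu_i)^2/4}$. Fix a real $x_0$ with $|x_0-\mu_i|\le t$. The function

$$\Phi(\zeta)=H(\zeta)M(\zeta)/M(x_0)$$

is entire.

On the disc $|\zeta-x_0|\le t$ we have $|\Phi|\le e^{CL}$. This follows from Lemma 1(a), using $|g(u,\zeta)|\le\sqrt2e^{|\zeta|^2/2}$ when $s=t$. On the real diameter, Lemma 1(b) gives $|\Phi(x)|\le|H(x)|e^{CL|x-x_0|/s}$.

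Let $\varrho=B_s^{-1/2}$, and let $\zeta=x_0+a+ib$ satisfy $|\zeta-x_0|\le\varrho$ and $b>0$. Consider harmonic measure at $\zeta$ in the upper half-disc. It gives the arc mass $O(\varrho/t)$. On the diameter it is dominated by the half-plane Poisson kernel $P_b(\cdot-x_0-a)$, which integrates $|x-x_0|$ over the diameter to $O(\varrho\log(t/\varrho))$.

On the boundary of the half-disc,

$$\log|\Phi|\le\log\big(e^{-L}+|H|1_{\rm diam}\big)+CL\,1_{\rm arc}+\frac{CL}{s}|x-x_0|\,1_{\rm diam}.$$

Subharmonicity and Jensen's inequality give

$$|\Phi(\zeta)|\le\big\{e^{-L}+(P_b*|H|)(x_0+a)\big\}\exp\Big\{Ct\varrho+\frac{CL}{s}\varrho\log\frac t\varrho\Big\}.$$

The exponential is $O(1)$ by the definition of $B_s$. The lower half-disc is symmetric.

Now apply Cauchy's estimate in the form $|\Phi'(x_0)|\lesssim\varrho^{-3}\iint_{|\zeta-x_0|\le\varrho}|\Phi|$. It yields

$$|\Phi'(x_0)|\lesssim\sqrt{B_s}\,\{e^{-L}+(J*|H|)(x_0)\},$$

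where $J=\varrho^{-2}\int_{-\varrho}^{\varrho}1_{[-\varrho,\varrho]}*P_{|b|}\,db$ has integral $4$. Moreover,

$$h'(x_0)e^{-(x_0-\mu_i)^2/4}=\Phi'(x_0)+O(\sqrt{B_s})\,H(x_0).$$

Square, integrate over $|x_0-\mu_i|\le t$ and use Young's inequality. The remaining region contributes $O(L^2e^{-L/2})$, which is negligible.

**Case $s>L^2$.** By Lemma 1(c), $|h|\le1$ on a complex disc about $\mu_i$ of radius $\varrho=cs/L\ge c\sqrt s\ge cL$. Let $P$ be the Taylor polynomial of $h$ at $\mu_i$ of degree $k=\lceil10L/\log s\rceil$.

Since $t/\varrho\le s^{-1/5}$, we have $|h-P|+|h'-P'|\lesssim ke^{-2L}$ at $x_i$ when $|z_i|\le t$. For all $z_i$,

$$|P|+|P'|\lesssim k^2e^{k|z_i|/\varrho}\le k^2e^{C|z_i|}.$$

Hence $\mathbb E(h-P)^2+\mathbb E(h'-P')^2\lesssim L^4e^{-L/4}$. The Hermite expansion gives $\mathbb EP'^2\le k\,\mathbb EP^2$, and $k\lesssim B_s$. ∎

### A.4 The dimension of one scale

Fix a scale $s\le n^2$ and write $B=B_s$. For a coordinate of this scale and a regular $\nu$, put $r=m_{i,\nu}/m_{i,\nu_*}$ and

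$$U_i(\nu)=\frac{1\{|z_i|\le t\}}{r(x_i)}\Big(r'(x_i),\ \frac{z_ir'(x_i)}{\sqrt B},\ \frac{r''(x_i)}{\sqrt B}\Big).$$

With $h=\psi_\nu-\psi_{\nu_*}$, we have $r'/r=-h$ and $r''/r=h^2-h'$. Lemma 1(b) gives $|U_i(\nu)|\lesssim\sqrt B$. Let $U(\nu)$ concatenate these vectors over the coordinates of scale $s$.

**Lemma 4.** *Fix the sample, and let $\gamma$ be a standard Gaussian vector. For any absolute constants $C_3,c_3>0$,*

$$\mathbb E_\gamma\max_{\nu\in\mathcal M}\big\{C_3\sqrt B\,\langle\gamma,U(\nu)\rangle-c_3\|U(\nu)\|^2\big\}\lesssim BL .$$

*Proof.* Only coordinates with $|z_i|\le t$ matter. They satisfy $|x_i|\le9s$, and $|x_i|\ge3s$ if $s>t$. Normalize $\nu[0,L/s^2]=1$, and put

$$\bar u=\min(1,2^9L/s^2),\qquad \bar m_i(\nu)=\int_{[0,\bar u]}g_i(u,x_i)\,\nu(du).$$

Then $\nu[0,\bar u]\le e^{99L}$ and $\bar m_i\ge e^{-81L}$. By Lemma 1(a), the part $u>\bar u$ contributes at most $e^{-100L}$ to $m_{i,\nu}(\zeta)$ for $|\zeta-x_i|\le1$.

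**Numerators.** On the complex disc $|u-\bar u/2|\le\bar u$ we have $\operatorname{Re}b_i(u)\ge1/4$. There $g_i(u,\zeta)$ is holomorphic in $u$ and bounded by $e^{CL}$. Its Taylor series in $u$ converges on $[0,\bar u]$ at rate $2^{-l}$. For a large enough constant $C'$,

$$m_{i,\nu}(\zeta)=\sum_{l\le C'L}c_{i,l}(\zeta)\int_{[0,\bar u]}(u-\bar u/2)^l\,\nu(du)+O(e^{-100L}),$$

with entire coefficients that do not depend on $\nu$. By Cauchy's estimate, this expansion may be differentiated twice at $x_i$.

The entries of $m_{i,\nu}(x_i)U_i(\nu)$ are linear combinations of $m_{i,\nu}$, $m'_{i,\nu}$ and $m''_{i,\nu}$ at $x_i$. Their coefficients do not depend on $\nu$ and are bounded by a power of $L$. Consequently

$$U_i(\nu)=\tilde U_i(\nu)+O(e^{-L}),\qquad\tilde U_i(\nu)=p_i(\nu)/\bar m_i(\nu),$$

where $(p_i(\nu))_i$ lies in a fixed linear space $V$ of dimension $O(L)$.

**Denominators.** Fix $\varepsilon\in(0,1]$ and divide $[0,\bar u]$ into $\lceil L/\varepsilon\rceil$ equal steps, with grid points $u_l$. Since $|\partial_u\log g_i|\lesssim s^2$, rounding $u$ up to the grid changes every $\log\bar m_i$ by $O(\varepsilon)$.

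As $g_i$ is nonincreasing in $u$, summation by parts writes the rounded integral as a combination of the numbers $N_l=\nu[0,u_l]$. The coefficients are nonnegative and sum to at most $\sqrt2$. Replace $N_l$ by $\max(N_l,\varepsilon e^{-81L})$ and round its logarithm to a multiple of $\varepsilon$. This changes $\log\bar m_i$ by a further $O(\varepsilon)$.

The rounded sequence is monotone, has $O(L/\varepsilon)$ terms and has $O((L+\log(1/\varepsilon))/\varepsilon)$ possible levels. The vectors $(\log\bar m_i(\nu))_i$ therefore have supremum-norm entropy $O(L\varepsilon^{-3/2})$.

**Conclusion.** Let $\Theta$ consist of the unit vectors in the spaces $\{(p_i/\bar m_i(\nu))_i:p\in V\}$, as $\nu$ varies. Changing the denominators by factors $e^{O(\varepsilon)}$ moves a unit vector by $O(\varepsilon)$. So $\Theta$ has Euclidean entropy

$$O\big(L\varepsilon^{-3/2}+L\log(3/\varepsilon)\big).$$

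Dudley's entropy bound and Gaussian concentration give $\mathbb E\sup_{\theta\in\Theta}\langle\gamma,\theta\rangle^2\lesssim L$.

Finally, $\|U\|^2\ge\frac12\|\tilde U\|^2-\|U-\tilde U\|^2$. Maximizing over the length of $\tilde U$ bounds the maximum in the lemma by $CB\sup_\Theta\langle\gamma,\theta\rangle^2$, plus a term of negligible expectation. ∎

### A.5 Proof of Theorem 1

Put $Z_\nu=\sum_i(\varphi'_{i,\nu}-z_i\varphi_{i,\nu})(x_i)$ and $v(\pi)=\sum_\nu\pi_\nu\|\varphi_\nu-\varphi_\pi\|^2$. The loss of $x-\varphi_\pi$ is

$$\|z-\varphi_\pi\|^2=\|z\|^2+Q(\pi)-\tfrac12v(\pi)+2\sum_\nu\pi_\nu Z_\nu .$$

The function $Q$ is linear plus $\frac12\|\varphi_\pi\|^2$. Optimality of $\hat\pi$ therefore gives $Q(\hat\pi)\le T_{\nu_*}-\frac12\|\varphi_{\hat\pi}-\varphi_{\nu_*}\|^2$. Also

$$v(\pi)+\|\varphi_\pi-\varphi_{\nu_*}\|^2=\sum_\nu\pi_\nu\|\varphi_\nu-\varphi_{\nu_*}\|^2 .$$

With $f=\varphi_{i,\nu}-\varphi_{i,\nu_*}$, these facts yield

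$$\|z-\varphi_{\hat\pi}\|^2-\|z-\varphi_{\nu_*}\|^2\le\max_{\nu\in\mathcal M}\sum_iY_i(\nu),\qquad Y_i(\nu)=\big(2f'-2z_if-\tfrac12f^2\big)(x_i). \tag{14}$$

Since $|Y_i|\lesssim L+t|z_i|$, we may replace $Y_i$ by $\bar Y_i=Y_i1\{|z_i|\le t\}$ at a negligible expected cost per coordinate. Coordinates of scale above $n^2$ then contribute $O(L^2/n)$ in total, by Lemma 1(b). We bound the maximum separately over each remaining scale $s$.

Stein's identity gives $\mathbb EY_i=-\frac12\mathbb Ef^2$. Gaussian integration by parts gives $\mathbb Ez_i^2h^2\le2\mathbb Eh^2+4\mathbb Eh'^2$. By Lemma 3 and (9),

$$\mathbb E|U_i|^2\lesssim\mathbb Eh^2+n^{-5}\lesssim\mathbb Ef^2+n^{-5}.$$

Thus, for an absolute constant $c_4>0$,

$$\mathbb E\bar Y_i(\nu)\le-2c_4\,\mathbb E|U_i(\nu)|^2+O(n^{-5}).$$

Put $F_i=\bar Y_i+c_4|U_i|^2$. Up to $O(n^{-4})$,

$$\sum_i\bar Y_i\le\sum_i(F_i-\mathbb EF_i)-c_4\sum_i\big(|U_i|^2+\mathbb E|U_i|^2\big).$$

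Introduce an independent copy of the sample and random signs. Then replace the signs by independent standard Gaussians $\gamma_i$, using Jensen's inequality. This gives

$$\mathbb E\max_\nu\sum_i\bar Y_i\le2\,\mathbb E\max_\nu\sum_i\big\{\sqrt{\pi/2}\,\gamma_iF_i-c_4|U_i|^2\big\}+O(n^{-4}). \tag{15}$$

By (9), $h'=h^2-r''/r$, $L/s\lesssim\sqrt B$ and $|U_i|\lesssim\sqrt B$,

$$|F_i(\nu)-F_i(\bar\nu)|\lesssim\sqrt B\,|U_i(\nu)-U_i(\bar\nu)|.$$

We use the Sudakov–Fernique inequality with general means (Vitale [2000]). If two Gaussian vectors have the same mean, and every increment of the first has variance at most that of the second, then the first has the smaller expected maximum. Conditionally on the sample, this bounds the maximum on the right of (15), in expectation, by the quantity in Lemma 4.

Scale $s$ thus contributes $O(B_sL)$. By (12), (13) and (14),

$$R(\hat\mu,\mu)\le R^*(\mu)+CL^2\log^2L$$

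on one octave. Summing over the octaves proves (4). ∎

### A.6 Proof of Theorem 2

For a set $I$ of coordinates, define

$$\mathcal D(I)=\sup_\Pi\{\text{Bayes risk of }\Pi-\mathbb E_\Pi R_I^*(\mu)\},$$

where $\Pi$ ranges over priors on $(\mu_i)_{i\in I}$. Then $\operatorname{Reg}(D)\ge\mathcal D(\{1,\dots,n\})$. Independent priors on the octaves give $\operatorname{Reg}^\circ(D)\ge\sum_k\mathcal D(I_k)$.

**Step 1: $\mathcal D(I)\le\mathcal D(I')$ for $I\subset I'$.** Given $G$, add an atom of weight $\varepsilon\sqrt a$ at $v=a$, and let $a\to\infty$. The limiting rule has unnormalized marginal

$$\int\kappa_i^{1/2}e^{-\kappa_ix^2/2}\,dG+\varepsilon/d_i .$$

By dominated convergence, the oracle can approach its risk. This rule satisfies $|\psi_i(x)|\le\min\{|x|,Cd_i/(\varepsilon x^2)\}$, so its risk at coordinate $i$ tends to $1$ as $|\mu_i|\to\infty$. As $\varepsilon\to0$, its risk on $I$ tends to that of $G$.

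Extend a prior on $I$ by independent $\mathcal N(0,a')$ coordinates on $I'\setminus I$, and let $a'\to\infty$. The Bayes risk increases by $|I'\setminus I|$ in the limit. Since $R^*_{I'}\le|I'|$, Fatou's lemma shows that the expected oracle risk increases by no more.

**Step 2: the bound $cK$.** Let $w\ge2$ be a large absolute constant. Select at least $cK$ coordinates, relabelled $1,2,\dots$, such that $d_i^2/d_{i+1}^2\ge w^4$. Let the $\omega_i$ be independent fair bits and $\mu_i\mid\omega\sim\mathcal N(0,\omega_i)$ independently. With $N_l=\omega_1+\dots+\omega_l$, give the oracle

$$G_\omega\propto\delta_0+\sum_{l:\,\omega_l=1}w^{N_l}\,\delta_{1/d_l^2}.$$

Consider coordinate $i$. The atoms fall into three groups.

- The atom at zero and those with $l<i$ have $\kappa_i\ge(1+w^{-4})^{-1}$. Their total weight lies between $w^{N_{i-1}}$ and $2w^{N_{i-1}}$.
- Atoms with $l>i$ have $\kappa_i^{1/2}\le w^{-2(l-i)}$. They contribute at most $2w^{N_i-1}$ to the marginal.
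- If $\omega_i=1$, the atom $l=i$ has $\kappa_i=1/2$ and weight $w^{N_i}$.

Hence $\mathbb E_{G_\omega}(\kappa_i\mid x_i)\to1/(1+\omega_i)$ as $w\to\infty$. The convergence is uniform in $i$, in $\omega$ and on compact sets of $x_i$. The oracle's average risk per coordinate therefore tends to $1/4$.

The Bayes risk per coordinate equals

$$\tfrac14+\tfrac14\mathbb E\{x_i^2\operatorname{Var}(\omega_i\mid x_i)\}>\tfrac14 .$$

Fixing $w$ large and using Step 1 gives $\mathcal D(\{1,\dots,n\})\ge cK$. The same argument gives $\mathcal D(I)\ge c$ for every nonempty $I$.

**Step 3: equal singular values.** Take $N$ coordinates with $d_i=1$, where $N$ is large. Let $k=\lfloor c_5\log N\rfloor$ for a small constant $c_5$. Put $y=e^{-x^2/(4k)}$ and consider the density

$$f_0(x)\propto e^{-x^2/4}(1+y)^k=\sum_{l=0}^k\binom kl\exp\Big\{-\Big(\frac12+\frac l{2k}\Big)\frac{x^2}2\Big\}.$$

It is the marginal density for a mixing distribution on $[0,1]$.

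Let $\mathcal H$ be the $k$-dimensional space of functions $r=P(y)/(1+y)^k$, with $P$ a polynomial of degree at most $k$ and $\int rf_0=0$. If all coefficients of $P$ are at most $1$ in modulus, then $(1+r)f_0$ is again such a marginal density.

Suppose $\int r^2f_0\le1$. Restricting to $x\in[\sqrt k,2\sqrt k]$ gives $\int_{e^{-1}}^{e^{-1/4}}P(y)^2\,dy\le C^k$. Expanding in Legendre polynomials on this fixed interval, the coefficients of $P$ are at most $C^k$. Hence $\|r\|_\infty$ and $\|r'\|_\infty$ are at most $C^k$ as well.

Choose an $L^2(f_0)$-orthonormal basis $e_1,\dots,e_k$ of $\mathcal H$ with $\int e_l'e_j'f_0=\lambda_l1\{l=j\}$. With $a=y/(1+y)$,

$$(-\log f_0)''=\frac12+\frac a2-\frac{x^2}{4k}a(1-a)\ge\frac12-\frac1e>\frac18 .$$

The theorem of Caffarelli [2000] says that if $(-\log f_0)''\ge\rho>0$, then the monotone map $\mathcal T$ carrying $\mathcal N(0,1)$ to $f_0$ is $\rho^{-1/2}$-Lipschitz.

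The functions $e_l\circ\mathcal T$ are orthonormal and centered under $\mathcal N(0,1)$. By the Hermite expansion, the squared norms of their derivatives sum to at least $1+\dots+k$. Therefore

$$\sum_l\lambda_l\ge k^2/16. \tag{16}$$

For $\omega\in\{-1,1\}^k$ and $\delta=(16N)^{-1/2}$, put $r_\omega=\delta\sum_l\omega_le_l$ and $f_\omega=(1+r_\omega)f_0$. If $c_5$ is small, $f_\omega$ is the marginal density for some $G_\omega$ on $[0,1]$, and $\|r_\omega\|_\infty,\|r_\omega'\|_\infty\le N^{-2/5}$. By Tweedie's formula, its posterior mean is

$$x+\frac{f_0'}{f_0}+\delta\sum_l\omega_le_l'+O(N^{-4/5}).$$

Draw $\omega$ uniformly, then draw the $\mu_i$ independently from the scale mixture $G_\omega$. The excess average risk of any estimator over the rule $G_\omega$ is $\sum_i\mathbb E(\hat\mu_i-\hat\mu_i^{G_\omega})^2$.

Fix $i$ and condition on $\omega$ and the other observations. Use $f_\omega\ge f_0/2$, and project $\hat\mu_i-x_i-f_0'/f_0$ onto the orthogonal functions $e_l'$. The $i$th term is then at least

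$$\frac{\delta^2}4\sum_l\lambda_l\,\mathbb E(\hat\omega_l-\omega_l)^2-O(N^{-8/5}),$$

where $\hat\omega_l$ depends only on the other $N-1$ observations.

Neighbouring densities $f_\omega$ have $\chi^2$-divergence at most $8\delta^2=1/(2N)$. Their $(N-1)$-fold products are thus within total variation distance $1/2$, which gives $\mathbb E(\hat\omega_l-\omega_l)^2\ge1/2$. By (16), the total excess is at least $c\log^2N$.

**Step 4: a general octave.** Let $N=\lfloor|I_k|^{1/3}\rfloor$ be large. By the pigeonhole principle and rescaling, $I_k$ contains $N$ coordinates with $d_i^2\in[1,1+N^{-2}]$. Use the prior of Step 3 on their $\mu_i$, and give the oracle $G_\omega$.

For mixing distributions on $[0,1]$, the derivative of (3) with respect to $d_i^2$ is $O(|x_i|(1+x_i^2))$. The oracle's total average risk therefore differs from that in Step 3 by $o(1)$. Steps 1 and 3 give $\mathcal D(I_k)\ge c\ell_k^2$. Octaves of bounded size are covered by Step 2.

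This proves the bound on $\operatorname{Reg}^\circ(D)$. It also gives $\operatorname{Reg}(D)\ge c(K+\max_k\ell_k^2)$. Since some octave has at least $n/K$ elements, this is at least a constant multiple of $K+\log^2n$. ∎
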